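\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ul}{\underline}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\title{Second-Order Theory for the Continuous Threshold Expectile Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Li proved that the asymmetric least squares estimator in the continuous threshold expectile model is asymptotically normal. This article sharpens their theorem to an explicit Edgeworth expansion with remainder $o(n^{-1/2})$, uniformly over convex sets, although the objective function is non-convex and its gradient is discontinuous. The expansion contains a non-polynomial term that has no counterpart in smooth models. Because of this term, the two-sided Wald interval for the threshold undercovers by an explicit multiple of $n^{-1/2}$, and we give a correction that removes this error. We also construct a threshold estimator that is more concentrated at second order over a prescribed interval. Under Gaussian errors its second-order constant equals that of a local minimax lower bound.

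\medskip\noindent\emph{Keywords:} Expectile regression; Threshold; Edgeworth expansion; Coverage error; Second-order efficiency
\end{abstract}

\section{Introduction}

Expectile regression (Newey and Powell, 1987) describes a conditional distribution through an asymmetric quadratic loss. Zhang and Li (2016) combined it with a regression function whose slope changes at an unknown threshold. Their Theorem~2.2 states that the estimators of the coefficients and the threshold are jointly asymptotically normal at rate $\sqrt n$. Normal limits are also known for threshold models fitted by least squares (Feder, 1975; Chan and Tsay, 1998; Hansen, 2017) and by quantile regression (Li et al., 2011). They have been extended to several thresholds (Zhong et al., 2022; Li et al., 2022) and to intersecting planes (Hahn et al., 2025).

However, these are first-order results, and the normal approximation for an estimated threshold has been known to be poor since Hinkley (1969). In the simulations of Zhang and Li (2016), nominal $95\%$ intervals for the threshold cover in only $84\%$ to $92\%$ of the samples. Standard higher-order theory does not apply here. The expansions of Bhattacharya and Ghosh (1978) need a smooth criterion, and the Berry--Esseen bounds of Shao and Zhang (2022) need a twice differentiable loss or a Lipschitz score. Discontinuous scores have been studied for quantile regression, where Portnoy (2012) obtained a nearly root-$n$ normal approximation and Franguridi et al.\ (2020) derived the second-order bias. In the threshold model the score jumps in both directions, so even the local objective function is non-convex. We know of no Edgeworth expansion for this model, including the least squares case.

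This article makes three contributions. First, we find the exact $n^{-1/2}$ term in the joint distribution of the estimator. Second, we obtain the corresponding term for studentized statistics and use it to correct the Wald intervals. Third, we show that the threshold estimator can be improved at second order, and we bound the possible improvement under Gaussian errors. Our conditions are stronger than those needed for a normal limit. The main additions are moments of order above three and a conditional error density.

Several ideas come from earlier work. Terms of the form $x|x|$, and the related loss of efficiency, are classical in the double exponential location model (Akahira and Takeuchi, 1981). We handle non-convexity with a version of the switching relation of Groeneboom (1985). Our averaged estimator is in the spirit of Huber (1968) and Weiss and Wolfowitz (1974). The main new step is to condition on the observations near the threshold and to show, by a reflection argument, that the effect of the local minima has mean $o(n^{-1/2})$.

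Section~2 gives the model and the results. Section~3 compares the expansion with published simulations, and Section~4 concludes. The Appendix contains the conditions and all proofs.

\section{Methodology}

\subsection{Model}

Let $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(Y,X,Z)\in\R\times\R\times\R^p$. Fix $\tau\in(0,1)$, and put
\[
\omega(y)=|\tau-I(y\le0)|,\qquad \psi(y)=\omega(y)y,\qquad \rho(y)=\omega(y)y^2 .
\]
For $\theta=(\xi^\top,t)^\top=(\beta_0,\beta_1,\beta_2,\gamma^\top,t)^\top\in\R^d$, where $d=p+4$, define
\begin{gather*}
g_\theta=\beta_0+\beta_1X+\beta_2(X-t)_++\gamma^\top Z,\qquad e_\theta=Y-g_\theta,\\
D_\theta=\big(1,X,(X-t)_+,Z^\top,-\beta_2I(X>t)\big)^\top .
\end{gather*}
The true parameter is $\theta_0$, with threshold $t_0$ and slope change $\beta_2=b\neq0$. Write $e=e_{\theta_0}$, $D=D_{\theta_0}$, $\omega=\omega(e)$ and $\psi=\psi(e)$. The model says that $g_{\theta_0}$ is the conditional $\tau$-expectile, that is, $\E(\psi\mid X,Z)=0$. The errors may be heteroscedastic.

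\subsection{Estimation procedure}

Let $\Pn$ be the empirical measure, and let $\wh\theta=(\wh\xi^\top,\wh t)^\top$ be any measurable minimizer of $M_n(\theta)=\Pn\rho(e_\theta)$ over the parameter set $\Theta$. Put
\[
\wh u=\sqrt n(\wh\theta-\theta_0),\qquad H=\E\,\omega DD^\top,\qquad \Sigma=\E\,\psi^2DD^\top,\qquad \Omega=H^{-1}\Sigma H^{-1}.
\]
In this notation, the theorem of Zhang and Li says that $\wh u$ converges in law to $N(0,\Omega)$. We estimate $\Omega$ by $\wh\Omega=\wh H^{-1}\wh\Sigma\wh H^{-1}$, where $\wh H$ and $\wh\Sigma$ are $\Pn\omega(e_\theta)D_\theta D_\theta^\top$ and $\Pn\psi(e_\theta)^2D_\theta D_\theta^\top$ evaluated at $\wh\theta$.

\subsection{Asymptotic properties}

Let $\iota_j$ be the $j$th unit vector, $f$ the density of $X$, and $f_e(\cdot\mid X,Z)$ the conditional density of $e$. Let $\E_0$ denote expectation given $X=t_0$, and set $D^\circ=(1,t_0,0,Z^\top,-b/2)^\top$. The behaviour of the data at the threshold enters through
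\[
\kappa=b^2f(t_0)\E_0\omega,\quad \kappa_*=b^2f(t_0)\E_0\psi^2,\quad
a=bf(t_0)\E_0(\omega D^\circ),\quad a_*=bf(t_0)\E_0(\psi^2D^\circ).
\]
We also need
\[
S=\psi H^{-1}D,\quad J=\iota_3\iota_d^\top+\iota_d\iota_3^\top,\quad
G=\omega DD^\top+\psi I(X>t_0)J,\quad m=\E\{\omega I(X>t_0)D\},
\]
together with the cubic form and the quadratic map
\begin{align*}
\Gamma(u)&=\tfrac16(1-2\tau)\E\{f_e(0\mid X,Z)(u^\top D)^3\}-u_3u_d\,m^\top u+\tfrac12u_d^2\,a^\top u,\\
Q(u)&=H^{-1}\big[(a_*^\top\Sigma^{-1}Hu)\,u_d\iota_d-\nabla\Gamma(u)-\E\{\psi\,(D^\top\Sigma^{-1}Hu)\,G\}u\big].
\end{align*}
Write $\varphi_\Omega$ for the $N(0,\Omega)$ density, and $\varphi$, $\Phi$ for the standard normal density and distribution function.

\begin{theorem}\label{main}
Under Conditions (A1)--(A4) in the Appendix,
\[
\sup_{\mathcal C}\Big|P(\wh u\in\mathcal C)-\int_{\mathcal C}\{\varphi_\Omega(u)+n^{-1/2}p_1(u)\}\,du\Big|=o(n^{-1/2}),
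\]
where $\mathcal C$ ranges over the convex Borel subsets of $\R^d$ and
\[
p_1(u)=-\tfrac16\E(S^\top\nabla)^3\varphi_\Omega(u)-\dv\{Q(u)\varphi_\Omega(u)\}
-\tfrac\kappa4\dv\{H^{-1}\iota_d\,u_d|u_d|\,\varphi_\Omega(u)\}.
\]
\end{theorem}

The first two terms of $p_1$ are odd, so they integrate to zero over symmetric sets. The last term is even and is never identically zero. To describe its effect, put
\[
\lambda=(H^{-1})_{dd},\qquad s=\Omega_{dd}^{1/2},\qquad K=\kappa\lambda s>0 .
\]
For $\alpha\in\R^d\setminus\{0\}$, let $s_\alpha=(\alpha^\top\Omega\alpha)^{1/2}$. With $\zeta\sim N(0,\Omega)$, define
\begin{align*}
P_\alpha(x)&=\tfrac16(1-x^2)\E(\alpha^\top S/s_\alpha)^3-s_\alpha^{-1}\E\{\alpha^\top Q(\zeta)\mid\alpha^\top\zeta=xs_\alpha\},\\
K_\alpha(x)&=\frac{\kappa\,\alpha^\top H^{-1}\iota_d}{4s_\alpha}\,\E\{\zeta_d|\zeta_d|\mid\alpha^\top\zeta=xs_\alpha\}.
\end{align*}
Then $P_\alpha$ is an even polynomial, $K_\alpha$ is odd, and $K_{\iota_d}(x)=Kx|x|/4$.

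\begin{corollary}\label{cor}
Under (A1)--(A4), uniformly in $x\in\R$,
\[
P(\alpha^\top\wh u\le xs_\alpha)=\Phi(x)+n^{-1/2}\{P_\alpha(x)-K_\alpha(x)\}\varphi(x)+o(n^{-1/2}).
\]
In particular, for $x>0$,
\begin{equation}\label{loss}
P(\sqrt n|\wh t-t_0|\le xs)=2\Phi(x)-1-\frac{Kx^2\varphi(x)}{2\sqrt n}+o(n^{-1/2}).
\end{equation}
Moreover, $\sqrt n\sup_{\mathcal C}|P(\wh u\in\mathcal C)-P(\zeta\in\mathcal C)|$ converges to $\sup_{\mathcal C}|\int_{\mathcal C}p_1|$, which is finite and at least $K\varphi(\sqrt2)$.
\end{corollary}

\subsection{Confidence intervals}

Let $\wh s_\alpha=(\alpha^\top\wh\Omega\alpha)^{1/2}$ and $\wh s=\wh s_{\iota_d}$. Define $\wh K_\alpha$ by replacing $(H,\Omega,\kappa)$ in $K_\alpha$ with $(\wh H,\wh\Omega,\wh\kappa)$, where
\[
\wh\kappa=\tfrac12\,\wh\beta_2^{\,2}\,n^{1/5}\,\Pn\big\{\omega(e_{\wh\theta})I(-n^{-1/5}<X-\wh t\le n^{-1/5})\big\}.
\]

\begin{theorem}\label{stud}
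Suppose that (A1)--(A4) hold with $q>6$. There is a constant $c_\alpha$ such that, uniformly for $x$ in bounded sets,
\[
P(\alpha^\top\wh u\le x\wh s_\alpha)=\Phi(x)+n^{-1/2}\{P_\alpha(x)+c_\alpha x^2-K_\alpha(x)\}\varphi(x)+o(n^{-1/2}).
\]
Hence the Wald interval $\wh t\pm x\wh s/\sqrt n$ has the coverage given by the right side of \eqref{loss}. In contrast, for each $x>0$,
\[
P\big[|\alpha^\top\wh u|\le\{x+n^{-1/2}\wh K_\alpha(x)\}\wh s_\alpha\big]=2\Phi(x)-1+o(n^{-1/2}).
\]
\end{theorem}

The Hessian estimate of Zhang and Li has two further terms. The proof shows that they do not affect this theorem.

\subsection{An improved threshold estimator}

Fix $r>0$. Let $\wt t$ be a measurable minimizer of the locally averaged profile criterion
\[
t\longmapsto\int_{-1}^1\min_{\xi\in\R^{d-1}}M_n\big(\xi,\,t+yr\wh s/\sqrt n\big)\,dy
\qquad\text{over } |t-\wh t|\le r\wh s/\sqrt n .
\]
Put $\vartheta=\lambda\kappa_*/(\kappa s^2)$. This number is positive, and it equals one when $e$ is independent of $(X,Z)$.

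\begin{theorem}\label{avg}
Suppose that (A1)--(A4) hold with $q>6$. For each $x\ge r$,
\[
P(\sqrt n|\wt t-t_0|\le xs)=2\Phi(x)-1-\frac{K\varphi(x)}{\sqrt n}\Big\{\frac{x^2}2-\frac{r(2\vartheta x-r)}6\Big\}+o(n^{-1/2}).
\]
\end{theorem}

Thus $\wt t$ strictly improves on \eqref{loss} whenever $r\le x$ and $r<2\vartheta x$. If $\vartheta=1$, the choice $r=x$ replaces the factor $1/2$ in \eqref{loss} by $1/3$. Under Gaussian errors, no estimator does better than $1/3$ throughout a neighbourhood.

\begin{theorem}\label{lower}
Suppose that (A1)--(A4) hold, $\tau=1/2$, and $e\sim N(0,1)$ is independent of $(X,Z)$. Let $P_\theta$ refer to the model $Y=g_\theta+e$, and let $s(\theta)^2=\{(\E D_\theta D_\theta^\top)^{-1}\}_{dd}$. For every sequence of estimators $\bar t$, every neighbourhood $\mathcal U$ of $\theta_0$ on which $s(\theta)$ is defined, and every $x>0$,
\[
\inf_{\theta\in\mathcal U}P_\theta\{\sqrt n|\bar t-t|\le xs(\theta)\}\le2\Phi(x)-1-\frac{Kx^2\varphi(x)}{3\sqrt n}+o(n^{-1/2}).
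\]
\end{theorem}

\section{Comparison with Simulation Studies}

The first design of Zhang and Li (2016) has $X\sim U(-2,4)$, $t_0=1.5$, $b=-2$ and normal errors. With $X$, $Z$ and $e$ independent, $\{(\E DD^\top)^{-1}\}_{dd}=144/35$, so
\[
K=\tfrac23(144/35)^{3/2}(\E\psi^2)^{1/2}/\E\omega .
\]
The table compares \eqref{loss} at $x=1.96$ with the coverage for $t$ reported in their Table~1, which is based on 1,000 samples. We ran no new simulations.

\begin{center}
\begin{tabular}{cccccc}
\hline
 & & \multicolumn{2}{c}{$n=200$} & \multicolumn{2}{c}{$n=400$}\\
$\tau$ & $K$ & Expansion & Reported & Expansion & Reported\\
\hline
0.3 & 5.7 & 0.904 & 0.877 & 0.918 & 0.915\\
0.5 & 5.6 & 0.906 & 0.889 & 0.919 & 0.917\\
0.8 & 6.1 & 0.902 & 0.880 & 0.916 & 0.900\\
\hline
\end{tabular}
\end{center}

The normal limit predicts $0.95$ throughout. The new term accounts for more than half of each reported shortfall.

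\section{Concluding Remarks}

We have identified the leading error in the normal approximation for the continuous threshold expectile estimator. For the threshold, one constant $K$ determines both the undercoverage and its correction. The choice $\tau=1/2$ gives the same results for least squares kink regression.

Our expansions are proved at a fixed distribution. In particular, $\wt t$ matches the bound of Theorem~\ref{lower} at each fixed parameter value, but we have not shown that it does so uniformly. Models with several thresholds also remain open, because the switching argument is one-dimensional.

\appendix
\section{Appendix}

\noindent\underline{Regularity Conditions}. Let $R=1+|X|+|Z|$ and $F=R(R+|e|)$.
\begin{description}
\item[(A1)] $\Theta$ is compact with $\theta_0$ in its interior, $b\ne0$, and $H$ is nonsingular. Also $P(g_\theta\ne g_{\theta_0})>0$ for all $\theta\in\Theta\setminus\{\theta_0\}$.
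\item[(A2)] On an open interval containing $t_0$, $X$ has a positive continuous density $f$, and the conditional law of $(Z,e)$ given $X=x$ is weakly continuous in $x$.
\item[(A3)] For some $q>3$, $\E F^q<\infty$ and $\E(F^q\mid X=x)$ is bounded on that interval.
\item[(A4)] The density $f_e(\cdot\mid X,Z)$ exists, is bounded by a constant, and is almost surely continuous at zero.
\end{description}
By weak continuity and uniform integrability, $\E(\psi\mid X=x)=0$ and $P(|e|<y\mid X=x)\le Cy$ hold for every $x$ in the interval.

Below, $c$ and $C$ are positive constants that may change, and the constants in $O(\cdot)$ are nonrandom. ``With high probability'' means with probability $1-o(n^{-1/2})$. Write $\Gn=\sqrt n(\Pn-P)$. We use the following \emph{shell bound}: for a density bounded by $Ce^{-c|w|^2}$, the $\delta$-neighbourhood of the boundary of a convex set has mass $O(\delta)$, uniformly in the set (Bhattacharya and Rao, 1976, Section~3).

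\begin{lemma}\label{ep}
Let $\mathcal F_n$ be pointwise measurable VC-subgraph classes of bounded index, with envelopes $F_n$. For each $\varepsilon>0$, uniformly in the underlying law,
\[
P\Big(\sup_{g\in\mathcal F_n}|\Gn g|>n^\varepsilon\|F_n\|_3\Big)=o(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Call the supremum $V$. Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996) give $\E V\le C\|F_n\|_2$. The Fuk--Nagaev inequality of Einmahl and Li (2008), applied to finite subclasses, gives
\[
P(V>2\E V+y)\le\exp\{-y^2/(3\|F_n\|_2^2)\}+Cn^{-1/2}\|F_n\|_3^3\,y^{-3}.
\]
Take $y=n^\varepsilon\|F_n\|_3/2$.
\end{proof}

Each class used below consists, coordinate by coordinate, of sections of one semialgebraic function of the data and finitely many parameters. Such classes are VC-subgraph (Stengle and Yukich, 1989). They are pointwise measurable: approximate $t$ from the right and, where $\omega(e_\theta)$ occurs, approximate the intercept from above at a slower rate than the other parameters.

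\begin{lemma}\label{pop}
The gradient $\Psi(\theta)=-\E\psi(e_\theta)D_\theta$ of $\frac12\E\rho(e_\theta)$ is continuously differentiable near $\theta_0$, and
\[
\nabla\Psi(\theta_0+v)=H+\nabla^2\{\Gamma(v)-\kappa|v_d|^3/12\}+o(|v|).
\]
\end{lemma}

\begin{proof}
The integrand is locally Lipschitz in $\theta$, except for the indicator in its last coordinate. Use dominated convergence for the Lipschitz factors and (A2)--(A3) for the indicator. This gives the continuous derivative
\[
\nabla\Psi(\theta)=\E\,\omega(e_\theta)D_\theta D_\theta^\top+\E\{\psi(e_\theta)I(X>t)\}J-\beta_2f(t)\E\{\psi(e_\theta)\mid X=t\}\iota_d\iota_d^\top .
\]
Let $\theta=\theta_0+v$. If $X$ is not between $t_0$ and $t$, then
\begin{equation}\label{off}
g_\theta-g_{\theta_0}=v^\top D-v_3v_dI(X>t_0),\qquad D_\theta=D-I(X>t_0)Jv .
\end{equation}
If $X$ is between them, then up to $O(|v|)$ we have $D=D^\circ-\sgn(v_d)b\iota_d/2$ and $D_\theta=D^\circ+\sgn(v_d)b\iota_d/2$. Since $\omega(e-y)=\tau+(1-2\tau)I(e\le y)$, it follows from (A2)--(A4) that
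\begin{multline}\label{Hdiff}
\E\,\omega(e_\theta)D_\theta D_\theta^\top=H+(1-2\tau)\E\{f_e(0\mid X,Z)(v^\top D)DD^\top\}\\
-Jvm^\top-mv^\top J+v_d(a\iota_d^\top+\iota_da^\top)+o(|v|).
\end{multline}
Next,
\begin{equation}\label{psi}
|\psi(e-y)-\psi+\omega y|\le|y|\,I(|e|\le|y|),
\end{equation}
so the second term of $\nabla\Psi$ is $-(m^\top v)J+o(|v|)$. At $X=t$ we have $g_\theta-g_{\theta_0}=v^\top D^\circ-b|v_d|/2+v_2v_d$. By \eqref{psi}, the third term, with its sign, is $(a^\top v-\kappa|v_d|/2)\iota_d\iota_d^\top+o(|v|)$. Adding the three terms proves the lemma.
\end{proof}

\medskip\noindent\underline{Notation for the remaining proofs}.
Consider the linear span of the centred entries of $S$, $G$ and $\omega DD^\top$. For Theorems \ref{stud} and \ref{avg}, include those of $\psi^2DD^\top$ and replace $q$ by $q/2$. In either case we may assume $3<q\le4$. Extend $S$ to a basis $U\in\R^k$ of this span with $\Cov U=\Lambda=\mathrm{diag}(\Omega,I_{k-d})$. Then $U$ satisfies the moment bounds in (A3), and $G-H=\mathcal G(U)$ for a linear map $\mathcal G$.

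For $w\in\R^k$, let $\ul w$ denote its first $d$ coordinates. Vectors in $\R^d$ are embedded in $\R^k$ by appending zeros. Put $\nu=H^{-1}\iota_d/\lambda$, so that $\nu_d=1$. Define $\varepsilon\le1/120$ by $10\varepsilon=1/3-1/q$, and set
\[
\ell=n^\varepsilon,\qquad h=4\ell/\sqrt n,\qquad \eta=n^{-1/7},\qquad \delta=n^{-1/2-\varepsilon}.
\]
Then $\ell h^{1/3}=o(\eta)$, $\ell h^{1+10\varepsilon}=o(\delta)$ and $h\eta=o(\delta)$.

We split the sample according to the window indicator $I_h=I(t_0-h<X\le t_0+h)$. Let $\mu=\E(U\mid I_h=0)=O(h)$ and $\bar U=\Gn U$. Let $\chi$ be an independent centred normal vector with covariance $\mathrm{diag}(n^{-2}I_d,n^{-2/3}I_{k-d})$. Define
\begin{gather*}
A=\Gn\{(U-\mu)I_h\},\qquad N(x)=\Gn\big[b\psi I_h\{I(X>t_0)-I(X>t_0+x/\sqrt n)\}\big],\\
W=\sqrt n\,\Pn\{(U-\mu)(1-I_h)\}+\chi,\qquad \Lambda_n=\E\{(U-\mu)(U-\mu)^\top(1-I_h)\}.
\end{gather*}
Since $\E\{(U-\mu)I_h\}=-\mu$, we have
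\begin{equation}\label{split}
W+A=\bar U+\chi,\qquad \Lambda_n+\Cov A=\Lambda,\qquad \Cov A=O(h).
\end{equation}
Let $\mathcal W$ be the $\sigma$-field generated by the indices and values of the observations in the window. By Lemma~\ref{ep}, the $\mathcal W$-measurable event
\[
\mathcal E=\big\{\max(|A|,\ \sup\nolimits_x|N(x)|,\ |\Gn I_h|)\le\eta\big\}
\]
has high probability.

Put $\Psi_n(u)=n\Psi(\theta_0+u/\sqrt n)-\sqrt nHu$ and
\[
Q_n(w)=-H^{-1}\{\Psi_n(\ul w)+\mathcal G(w)\ul w\},\qquad T=W+n^{-1/2}Q_n(W)+A .
\]
By Lemma~\ref{pop}, $Q_n$ is continuously differentiable on $\{|w|\le4\ell\}$, and there
\begin{equation}\label{Qn}
|\nabla Q_n(w)|\le C(1+|w|),\qquad (Q_n,\nabla Q_n)\to(Q_\infty,\nabla Q_\infty)\ \text{locally uniformly},
\end{equation}
where $Q_\infty(w)=-H^{-1}\{\nabla\Gamma(\ul w)-\frac\kappa4w_d|w_d|\iota_d+\mathcal G(w)\ul w\}$. Let $\wh w\in\R^k$ be $T$ with its first $d$ coordinates replaced by $\wh u$.

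Finally, define the nondecreasing, $\mathcal W$-measurable function
\[
\sigma(x)=\frac12\Big(\sup_{x_1<x}\inf_{x_2>x}+\inf_{x_2>x}\sup_{x_1<x}\Big)\frac1{x_2-x_1}\int_{x_1}^{x_2}\{y-\lambda N(y)\}\,dy .
\]
On $\mathcal E$ it satisfies $\sup_x|\sigma(x)-x|\le\lambda\eta$.

\begin{lemma}\label{switch}
With high probability, $|\bar U|\le\ell$, $\wh w=\bar U+O(\eta)$, $\wh w=T+(\wh u_d-T_d)\nu+O(\delta)$, and for all $x$,
\begin{equation}\label{sw}
\wh u_d<x\ \Rightarrow\ T_d\le\sigma(x)+C\delta,\qquad \wh u_d>x\ \Rightarrow\ T_d\ge\sigma(x)-C\delta .
\end{equation}
\end{lemma}

\begin{proof}
Strong convexity of $\rho$ and the model give
\[
\E\{\rho(e_\theta)-\rho(e)\}\ge\min(\tau,1-\tau)\E(g_\theta-g_{\theta_0})^2 .
\]
By (A1) and Lemma~\ref{pop}, the left side is therefore at least $c|\theta-\theta_0|^2$ on $\Theta$. Hence
\[
|\wh u|\le C\sup_{\theta\ne\theta_0}\big|\Gn\{\rho(e_\theta)-\rho(e)\}\big|/|\theta-\theta_0| .
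\]
This class has envelope $CF$. By Lemma~\ref{ep}, with high probability $|\wh u|\le\ell$, $|\bar U|\le\ell$, $|\ul\chi|\le\delta$, $|\chi|\le\eta$, and $\mathcal E$ holds. Then $T$, $W$ and $\bar U$ differ by $O(\eta)$.

For $\theta=\theta_0+v$ with $|v|<h$, define $r_v$ by
\[
\psi(e_\theta)D_\theta=\psi D+b\psi\{I(X>t_0)-I(X>t)\}\iota_d-Gv+r_v .
\]
Use \eqref{off} and \eqref{psi} outside the window, and the Lipschitz property of $\psi(\cdot)$ inside it. This gives
\[
|r_v|\le ChF\{I(|e|\le CRh)+I_h+h\}.
\]
Both indicators have mean $O(h)$, so by H\"older's inequality this envelope has $L^3$ norm $O(h^{1+10\varepsilon})$. Thus $\sup_{|v|<h}|\Gn r_v|\le\delta$ with high probability.

Let $L(u)=\frac n2M_n(\theta_0+u/\sqrt n)$, and read the last coordinate of $\nabla L$ as a right derivative. For $|u|<4\ell$ we obtain
\begin{align}
\nabla L(u)&=H(u-\ul{\bar U})-N(u_d)\iota_d+n^{-1/2}\{\Psi_n(u)+\mathcal G(\bar U)u\}+O(\delta)\notag\\
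&=H(u-\ul T)-N(u_d)\iota_d+n^{-1/2}\{\Psi_n(u)-\Psi_n(\ul W)+\mathcal G(W)(u-\ul W)\}+O(\delta)\label{grad1}\\
&=H(u-\ul T)-N(u_d)\iota_d+O(\delta+h|u-\ul T|).\label{grad2}
\end{align}
At $\wh u$, the first $d-1$ partial derivatives vanish, and zero lies between the two one-sided derivatives in $u_d$. So \eqref{grad2} gives $\wh u-\ul T=O(\eta)$. It then shows that the first $d-1$ coordinates of $H(\wh u-\ul T)$ are $O(\delta)$. This proves the statements about $\wh w$.

The function $y\mapsto\lambda L(\wh u+(y-\wh u_d)\nu)$ is minimized at $\wh u_d$ over $|y-\wh u_d|\le C\eta$. By \eqref{grad2}, its derivative on this range is $y-\lambda N(y)-T_d+O(\delta)$. Therefore
\[
\int_{\wh u_d}^{x'}\{y-\lambda N(y)-T_d\}\,dy\ge-C\delta|x'-\wh u_d|
\]
for $x'$ in this range. The inequality extends to all real $x'$, because the integrand has the sign of $y-\wh u_d$ outside a sufficiently large range of this form.

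If $\wh u_d<x$, take $x_1=\wh u_d$ in the definition of $\sigma(x)$. The sup-inf is then at least $T_d-C\delta$. If $\wh u_d>x$, take $x_2=\wh u_d$, so that the inf-sup is at most $T_d+C\delta$. Since a sup-inf never exceeds the corresponding inf-sup, \eqref{sw} follows.
\end{proof}

The next lemma controls the effect of non-convexity.

\begin{lemma}\label{reflect}
Let $\Delta_n(x)=\sqrt n\{\sigma(x)-x+\lambda N(x)\}$. For large $n$, the variables $\Delta_n(x)$ with $|x|\le3\ell$ are uniformly integrable, and $\sup_{|x|\le3\ell}|\E\Delta_n(x)|\to0$.
\end{lemma}

\begin{proof}
Take any sequence $x=x_n$ with $|x_n|\le3\ell$, and put
\[
B(y)=y-\lambda\sqrt n\{N(x+y/\sqrt n)-N(x)\}.
\]
This function has unit slope and $B(0)=0$. Each observation in the window contributes a jump $-\lambda b\psi_i$ at $n(X_i-t_0)-\sqrt nx$, and almost surely no jump is at zero. Let $\bar B(y_1,y_2)$ be the average of $B$ over $[y_1,y_2]$. Then $\Delta_n(x)$ is the mean of the sup-inf and the inf-sup of $\bar B$ over $y_1<0<y_2$. Define $\Delta_n^M$ in the same way under the restriction $|y_1|,|y_2|\le M$.

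Firstly, let $B^*=\sup_y\{|B(y)-y|-|y|/2\}\ge0$. Given the $X_i$, the jumps are independent and centred. The inequalities of Doob and Rosenthal, with (A3), give
\[
\E\sup_{|y|\le z}|B(y)-y|^3\le Cz^{3/2},\qquad z\ge1 .
\]
Hence, for $z\ge1$,
\[
P(B^*>z)\le\sum_{j\ge0}P\Big\{\sup_{|y|\le2^jz}|B(y)-y|>2^{j-2}z\Big\}\le Cz^{-3/2}.
\]
We have $\sgn(y)B(y)\ge|y|/2-B^*$, and $B$ is continuous at zero. Letting $y_2\downarrow0$ or $y_1\uparrow0$ shows that the sup-inf and the inf-sup, restricted or not, lie in $[-B^*,B^*]$. This proves uniform integrability.

Secondly, suppose that $M\ge4B^*$, and truncate $\bar B$ to $[-B^*,B^*]$. Truncation commutes with suprema and infima, so it changes none of these four values. Since $B\ge B^*$ on $[M,\infty)$, replacing $y_2>M$ by $M$ cannot increase the truncated average. Likewise, replacing $y_1<-M$ by $-M$ cannot decrease it. Thus $\Delta_n(x)=\Delta_n^M$ in this case, and so $\E|\Delta_n(x)-\Delta_n^M|\le CM^{-1/2}$.

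Thirdly, fix $M$. By (A2), the number of jumps in $[-M,M]$ converges in law to a Poisson variable. Given this number, the pairs of location and size are independent. Their common law converges weakly to the product of the uniform law on $[-M,M]$ and the law of $-\lambda b\psi$ given $X=t_0$.

For a fixed number of jumps, $\Delta_n^M$ is a continuous function of these pairs wherever no location is zero. Indeed, a small perturbation leaves $B$ unchanged near zero and changes it little in $L^1[-M,M]$, so it changes $\bar B$ uniformly little. Hence $\Delta_n^M$ converges in law to the same function of the limiting configuration.

Reflecting all locations about zero preserves the law of that configuration. It replaces $B(y)$ by $-B(-y)$ almost everywhere, and so it exchanges the sup-inf with minus the inf-sup. The limit law is therefore symmetric, and $\E\Delta_n^M\to0$ by uniform integrability. Now let $M\to\infty$.
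\end{proof}

\begin{lemma}\label{tv}
Uniformly on $\mathcal E$, the conditional law of $W+n^{-1/2}Q_n(W)$ given $\mathcal W$ is within $o(n^{-1/2})$, in total variation, of the signed density $\varphi_{\Lambda_n}+n^{-1/2}k_0$, where
\[
k_0=-\tfrac16\E(U^\top\nabla)^3\varphi_\Lambda-\dv(Q_\infty\varphi_\Lambda).
\]
The same holds for any continuously differentiable maps satisfying \eqref{Qn}.
\end{lemma}

\begin{proof}
We first verify Cram\'er's condition for $S$. Since $\E DD^\top$ is nonsingular, there is $c_1>0$ such that $P(|y^\top H^{-1}D|\ge c_1|y|)\ge c_1$ for all $y$. Given $(X,Z)$, the variable $\psi$ has a density. So, for each $c>0$, the supremum of the modulus of its conditional characteristic function outside $(-cc_1,cc_1)$ is almost surely less than one. These two facts give $\sup_{|y|\ge c}|\E\exp(iy^\top S)|<1$.

Given $\mathcal W$, the observations outside the window are independent with law $P(\cdot\mid I_h=0)$. On $\mathcal E$, their number is $nP(I_h=0)\{1+O(\eta/\sqrt n)\}$. Let $\phi_n$ be the conditional characteristic function of $W$. Since $U$ has $q>3$ moments, Taylor expansion gives, for some $c_2>0$ and all $|y|\le\log n$,
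\[
\phi_n(y)=\exp(-y^\top\Lambda_ny/2)+\tfrac16n^{-1/2}\E(iy^\top U)^3\exp(-y^\top\Lambda y/2)+O(n^{-1/2-2c_2}).
\]
It also gives $|\phi_n(y)|\le\exp(-c|y|^2)$ for $|y|\le c\sqrt n$.

Let $|y|>c\sqrt n$. If the last $k-d$ coordinates of $y$ have norm at most $n^{2/5}$, the characteristic function of one summand has modulus at most $|\E\exp(i\ul y^\top S/\sqrt n)|+o(1)\le1-c$. The characteristic function of $\chi$ has an integral that grows only polynomially in $n$, so this region contributes an exponentially small amount to $\int|\phi_n|$. Over the remaining region, the integral of the characteristic function of $\chi$ is smaller than every power of $1/n$.

By Fourier inversion, the conditional density of $W$ is uniformly within $O(n^{-1/2-c_2})$ of
\[
p_n^*=\varphi_{\Lambda_n}-\tfrac16n^{-1/2}\E(U^\top\nabla)^3\varphi_\Lambda .
\]
Outside the ball of radius $n^{c_2/(2k)}$, both have absolute mass $o(n^{-1/2})$; for $W$ this follows from Lemma~\ref{ep}, applied conditionally. So their $L^1$ distance is $o(n^{-1/2})$.

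By \eqref{Qn}, the map $w\mapsto w'=w+n^{-1/2}Q_n(w)$ is injective on $\{|w|\le4\ell\}$, moves points by $o(1)$, and has an image containing $\{|w'|\le3\ell\}$. It carries $p_n^*$ to the density $p_n^*(w)/\det\{I_k+n^{-1/2}\nabla Q_n(w)\}$. Subtract $\varphi_{\Lambda_n}(w')$ and multiply by $\sqrt n$. The result converges pointwise to $k_0(w')$ and is bounded on the image by $Ce^{-c|w'|^2}$. Dominated convergence completes the proof.
\end{proof}

We next record the moments of the window terms. By (A2)--(A3), locally uniformly in $x$ and $x'$,
\begin{equation}\label{mom}
\sqrt n\,\E N(x)N(x')\to\tfrac12\kappa_*(|x|+|x'|-|x-x'|),\qquad
\sqrt n\,\E N(x)\ul A\to xH^{-1}a_*-\tfrac12\lambda\kappa_*|x|\nu .
\end{equation}
For the second limit, use $\E N(x)A=b\E[\psi UI_h\{I(X>t_0)-I(X>t_0+x/\sqrt n)\}]$ and the one-sided limits $D^\circ-\sgn(x)b\iota_d/2$ of $D$. The same argument applies to the other coordinates of $U$. Thus
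\[
j_n(x)=\sqrt n\big\{\E N(x)A+\tfrac12\lambda\E N(x)^2\,\nu\big\}
\]
satisfies $|j_n(x)|\le C|x|$ and converges locally uniformly to a function $j$ that is linear on each half-line. In the first $d$ coordinates the terms in $|x|$ cancel:
\begin{equation}\label{j}
\ul{j(x)}=xH^{-1}a_* .
\end{equation}

\begin{lemma}\label{joint}
Let $k_1(w)=k_0(w)+\lambda\,\nu^\top\nabla\{j(w_d)^\top\nabla\varphi_\Lambda(w)\}$. Uniformly over convex Borel sets $\mathcal C\subset\R^k$,
\[
P(\wh w\in\mathcal C)=\int_{\mathcal C}(\varphi_\Lambda+n^{-1/2}k_1)+o(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Write $w=\pi+x\nu$ with $\pi_d=0$ and $x=w_d$. This change of variables has unit Jacobian. Put
\[
V_n(w)=\int_{-\infty}^0\varphi_{\Lambda_n}(w+y\nu)\,dy,
\]
and define $V$ in the same way from $\varphi_\Lambda$. Then $\nu^\top\nabla V_n=\varphi_{\Lambda_n}$. The function $V_n$ and its derivatives up to order three are bounded by $Ce^{-c|\pi|^2}$.

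Firstly, we show that uniformly in $\pi$ and $|x|\le3\ell$,
\begin{equation}\label{key}
\E\{I_{\mathcal E}V_n(\pi+\sigma(x)\nu-A)\}=V(w)+n^{-1/2}\lambda j(x)^\top\nabla\varphi_\Lambda(w)+o(n^{-1/2})e^{-c|\pi|^2}.
\end{equation}
The argument of $V_n$ is $w+\Xi$, where
\[
\Xi=\Xi_0+n^{-1/2}\Delta_n(x)\nu,\qquad \Xi_0=-A-\lambda N(x)\nu .
\]
Both $\Xi$ and $\Xi_0$ are $O(\eta)$ on $\mathcal E$. We have $\E\Xi_0=0$, and Rosenthal's inequality gives $\|\Xi_0\|_3\le Ch^{1/2}$. By H\"older's inequality, the contributions of $\mathcal E^c$ to the first two moments of $\Xi_0$ are $O(h^{1/2}n^{-1/3})$ and $O(hn^{-1/6})$. Both are $o(n^{-1/2})$. On $\mathcal E$ we also have $|\Xi\Xi^\top-\Xi_0\Xi_0^\top|\le C\eta n^{-1/2}|\Delta_n(x)|$. Lemma~\ref{reflect} therefore gives
\[
\E I_{\mathcal E}\Xi=o(n^{-1/2}),\qquad \E I_{\mathcal E}\Xi\Xi^\top=\E\Xi_0\Xi_0^\top+o(n^{-1/2}),\qquad \E I_{\mathcal E}|\Xi|^3=O(\eta h)=o(n^{-1/2}).
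\]
By Taylor's formula, up to the stated error, the left side of \eqref{key} equals
\[
V_n(w)+\tfrac12\mathrm{tr}\{\Cov(A)\nabla^2V_n(w)\}+n^{-1/2}\lambda j_n(x)^\top\nabla\varphi_{\Lambda_n}(w).
\]
By \eqref{split} and the heat equation, the first two terms sum to $V(w)+O(h^2)e^{-c|\pi|^2}$. In the last term, the Gaussian factor makes the locally uniform convergence of $j_n$ sufficient. This proves \eqref{key}.

Secondly, let $\mathcal C\subset\{|w|\le3\ell\}$ be convex and either open or compact. Let $\Pi$ be the set of $\pi$ for which $\{x:\pi+x\nu\in\mathcal C\}$ is nonempty, and let $x_1(\pi)\le x_2(\pi)$ be the endpoints of this interval. Define
\[
\mathcal P(\mathcal C)=\E\Big[I_{\mathcal E}\int_\Pi\int_{\sigma(x_1(\pi))}^{\sigma(x_2(\pi))}(\varphi_{\Lambda_n}+n^{-1/2}k_0)(\pi+x\nu-A)\,dx\,d\pi\Big].
\]
On $\mathcal E$, both $A$ and $\sigma(x)-x$ are $O(\eta)$. So the part involving $k_0$ is $n^{-1/2}\int_{\mathcal C}k_0+o(n^{-1/2})$. For the other part, apply \eqref{key} at the two nonrandom endpoints and use the fundamental theorem of calculus along $\nu$. Uniformly in $\mathcal C$, this gives
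\[
\mathcal P(\mathcal C)=\int_{\mathcal C}(\varphi_\Lambda+n^{-1/2}k_1)+o(n^{-1/2}).
\]

Thirdly, let $w^*=T+(\wh u_d-T_d)\nu$. It has the same component $\pi$ as $T$, and $w^*_d=\wh u_d$. Work on the event of Lemma~\ref{switch}. By \eqref{sw}, if $\mathcal C$ is open, then $w^*\in\mathcal C$ implies
\[
\pi\in\Pi,\qquad \sigma(x_1(\pi))-C\delta\le T_d\le\sigma(x_2(\pi))+C\delta .
\]
If $\mathcal C$ is compact, then $w^*\in\mathcal C$ is implied by
\[
\pi\in\Pi,\qquad \sigma(x_1(\pi))+C\delta<T_d<\sigma(x_2(\pi))-C\delta .
\]
Given $\mathcal W$, each display restricts $T-A$ to a fixed Borel set. By Lemma~\ref{tv}, each has probability $\mathcal P(\mathcal C)+O(\delta)+o(n^{-1/2})$. We thus have the required upper bound for $w^*$ on open sets and the required lower bound on compact sets.

Finally, $|\wh w|\le2\ell$ and $|\wh w-w^*|<C\delta$ with high probability. Intersect an arbitrary convex set with $\{|w|\le2\ell\}$. Apply the upper bound to its open $C\delta$-neighbourhood, and the lower bound to the set of points at distance at least $C\delta$ from its complement. Since $|k_1|\le Ce^{-c|w|^2}$, the shell bound finishes the proof.
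\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Apply Lemma~\ref{joint} to $\mathcal C\times\R^{k-d}$, and integrate out the last $k-d$ coordinates. Terms with a derivative in those coordinates vanish. By linearity, $\mathcal G(w)$ is replaced by $\mathcal G((u,0))$. Since $\E(US^\top)\Omega^{-1}u=(u,0)$ and $H^{-1}\Omega^{-1}=\Sigma^{-1}H$,
\[
\mathcal G((u,0))=\E\{(S^\top\Omega^{-1}u)G\}=\E\{\psi\,(D^\top\Sigma^{-1}Hu)\,G\}.
\]
By \eqref{j} and $\nabla\varphi_\Omega=-\Omega^{-1}u\varphi_\Omega$, the last term of $k_1$ integrates to
\[
-\dv\{H^{-1}\iota_d\,u_d\,(a_*^\top\Sigma^{-1}Hu)\,\varphi_\Omega(u)\}.
\]
Collecting the terms gives $p_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For a continuously differentiable vector field $v$ of polynomial growth, the integral of $\dv(v\varphi_\Omega)$ over $\{\alpha^\top u\le xs_\alpha\}$ is
\[
s_\alpha^{-1}\E\{\alpha^\top v(\zeta)\mid\alpha^\top\zeta=xs_\alpha\}\varphi(x).
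\]
The integral of $\E(S^\top\nabla)^3\varphi_\Omega$ over this set is $\E(\alpha^\top S/s_\alpha)^3(x^2-1)\varphi(x)$. This proves the first claim, and \eqref{loss} follows by parity. The last claim follows from Theorem~\ref{main} and from \eqref{loss} at $x=\sqrt2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{stud}]
By \eqref{Hdiff}, $\E\,\omega(e_\theta)D_\theta D_\theta^\top$ is differentiable at $\theta_0$. The same decomposition, with the continuously differentiable function $\psi(\cdot)^2$ in place of $\omega(\cdot)$, shows that $\E\,\psi(e_\theta)^2D_\theta D_\theta^\top$ is differentiable there too.

For $|\theta-\theta_0|<h$, both integrands differ from their values at $\theta_0$ by at most $CF^2\{I(|e|\le CRh)+I_h+h\}$. This envelope has $L^3$ norm $O(h^{10\varepsilon})$, and $\ell h^{10\varepsilon}\to0$. Also, $\Gn(\omega DD^\top)$ and $\Gn(\psi^2DD^\top)$ are linear in $\bar U=\wh w+O(\eta)$. Lemmas \ref{ep} and \ref{switch} and a Taylor expansion now give a fixed vector $l\in\R^k$ and nonrandom $\epsilon_n\to0$ such that, with high probability,
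\begin{equation}\label{shat}
\big|\wh s_\alpha/s_\alpha-1-n^{-1/2}l^\top\wh w\big|\le\epsilon_nn^{-1/2}(1+|\wh w|).
\end{equation}
So the event of interest lies between $\{\wh w\in\mathcal C_-\}$ and $\{\wh w\in\mathcal C_+\}$, where
\[
\mathcal C_\pm=\big\{w:\ \alpha^\top\ul w/s_\alpha-n^{-1/2}x\,l^\top w\le x\pm|x|\epsilon_nn^{-1/2}(1+|w|)\big\}.
\]
The set $\mathcal C_-$ and the complement of $\mathcal C_+$ are convex, so Lemma~\ref{joint} applies to both.

Let $\mathcal C_0$ be the half-space obtained by setting $\epsilon_n=0$. A line normal to its boundary, at distance $z$ from the origin, meets $\mathcal C_+\setminus\mathcal C_-$ in a set of length $o(n^{-1/2})(1+z)$. We may therefore integrate the expansion over $\mathcal C_0$ instead. Its $N(0,\Lambda)$ probability is
\[
\Phi(x)+n^{-1/2}c_\alpha x^2\varphi(x)+O(n^{-1}),\qquad c_\alpha=\E\{(\alpha^\top S)(l^\top U)\}/s_\alpha .
\]
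Also $\int_{\mathcal C_0}k_1\to\{P_\alpha(x)-K_\alpha(x)\}\varphi(x)$. This proves the expansion. Its even terms cancel for two-sided intervals.

By Lemma~\ref{ep}, replacing $\Pn$ by $P$ in $\wh\kappa$ changes it by $O(\ell n^{-3/10})$, with high probability. By (A2) and (A4), the resulting expression tends to $\kappa$, uniformly over $|\theta-\theta_0|<h$. The quantity $K_\alpha(x)$ is continuous in $(H,\Omega,\kappa)$. Hence, for each fixed $\epsilon>0$, we have $|\wh K_\alpha(x)-K_\alpha(x)|\le\epsilon$ with high probability. Apply the expansion at the critical values $x+n^{-1/2}\{K_\alpha(x)\pm\epsilon\}$, and let $\epsilon\downarrow0$. This proves the last claim.

The two further terms in the Hessian estimate of Zhang and Li are multiples of $\Pn\psi(e_{\wh\theta})$ and $\Pn\psi(e_{\wh\theta})I(X>\wh t)$. With high probability, the first is zero by optimality of the intercept. One-sided optimality in $t$ bounds the second by the contribution of the at most one observation with $X_i=\wh t$. This is $O(n^{-1}\max_iF_i)=O(n^{-2/3})$ with high probability. Neither term changes \eqref{shat}.
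\end{proof}

\begin{proof}[Proof of Theorem~\ref{avg}]
Work on the events of Lemma~\ref{switch} and \eqref{shat}, so that $\wh s-s=O(h)$. Let $L_p(z)=\min\{L(u):u_d=z\}$ for $|z-\wh u_d|\le3rs$. The function $L$ is convex in its first $d-1$ arguments. So by \eqref{grad2}, each minimizer satisfies
\[
u(z)=\ul T+(z-T_d)\nu+O(h).
\]
The function $L_p$ is Lipschitz, and $L_p(z')\le L(u(z)+(z'-z)\nu)$ with equality at $z'=z$. Hence $L_p'(z)=\nu^\top\nabla L(u(z))$ almost everywhere. In particular, $\lambda L_p'(z)=z-T_d+O(\eta)$.

Let $\wt u=\sqrt n(\wt t-t_0)$. The last formula shows that $\wt u$ is an interior minimizer and that $\wt u=T_d+O(\eta)$. So the average of $L_p'$ over $[\wt u-r\wh s,\wt u+r\wh s]$ is zero. Replacing $\wh s$ by $s$ changes this average by $O(\eta h)=O(\delta)$.

Write $\langle\cdot\rangle$ for the average over $y\in[-rs,rs]$, and put
\[
\bar N(z)=\langle N(z+y)\rangle,\qquad
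\bar Q_n(w)=-H^{-1}\{\langle\Psi_n(\ul w+y\nu)\rangle+\mathcal G(w)\ul w\},\qquad
\bar T=W+n^{-1/2}\bar Q_n(W)+A .
\]
Since $u(\wt u+y)=\ul W+y\nu+O(\eta)$, formula \eqref{grad1} gives
\[
\wt u-\lambda\bar N(\wt u)=\bar T_d+O(\delta).
\]
The map $z\mapsto z-\lambda\bar N(z)$ is strictly increasing, because $\bar N$ has Lipschitz constant $O(\eta)$. So $\{\wt u\le z\}$ lies between the events $\{\bar T_d\le z-\lambda\bar N(z)\pm C\delta\}$, and the same is true of $\{\wt u<z\}$.

The maps $\bar Q_n$ satisfy \eqref{Qn} with a limit $\bar Q_\infty$, so Lemma~\ref{tv} applies to them. The proof of \eqref{key} applies with $\bar N$ in place of $N$ and with $\Delta_n=0$. Let $\bar j$ be the corresponding limit of $j_n$. For $|z|\ge rs$ and $w_d=z$, direct averaging and \eqref{mom} give
\[
(\bar Q_\infty-Q_\infty)_d=-c_0+\tfrac1{12}\lambda\kappa r^2s^2\sgn(z),\qquad
\ul{\bar j(z)}-\ul{j(z)}=-\tfrac16\lambda\kappa_*rs\,\nu ,
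\]
where $c_0=\frac13r^2s^2\,\iota_d^\top H^{-1}\nabla\Gamma(\nu)$. Here we used $\langle y^2\rangle=r^2s^2/3$, and the fact that the double average of $|y-y'|$ is $2rs/3$. Integrating \eqref{key} over all $\pi$, and $k_0$ over $\{w_d\le z\}$, we obtain
\[
P(\wt u\le z)-P(\wh u_d\le z)=\frac{\varphi(z/s)}{s\sqrt n}\Big\{c_0-\frac{\lambda\kappa r^2s^2}{12}\sgn(z)+\frac{\lambda^2\kappa_*rz}{6s}\Big\}+o(n^{-1/2}).
\]
The value at $z=xs$ minus the value at $z=-xs$ is $n^{-1/2}K\varphi(x)r(2\vartheta x-r)/6+o(n^{-1/2})$. Adding \eqref{loss} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Here $K=b^2f(t_0)s^3$. By (A2)--(A3), $\mathcal I(\theta)=\E D_\theta D_\theta^\top$ is continuously differentiable near $\theta_0$. The vector $\nu(\theta)=\mathcal I(\theta)^{-1}\iota_d/s(\theta)^2$ minimizes $v^\top\mathcal I(\theta)v$ subject to $v_d=1$, and the minimum is $s(\theta)^{-2}$.

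Let $M=\lfloor n^{1/3}\rfloor$. Starting from $\theta_0$, define $\theta_{i+1}=\theta_i+y_i\nu(\theta_i)$ for $i<M$. By the intermediate value theorem, we can choose $y_i=O(n^{-1/2})$ so that
\[
\sqrt n\,y_i=x\{s(\theta_i)+s(\theta_{i+1})\}+n^{-1}.
\]
All these points are within $O(n^{-1/6})$ of $\theta_0$, and the estimates below are uniform in $i$. The intervals $t_i\pm xs(\theta_i)/\sqrt n$ are disjoint and increasing. Choose $z_i$ strictly between the $i$th interval and the next.

Put $v=\theta_{i+1}-\theta_i$ and $\dot g_y=v^\top D_{\theta_i+yv}$. Since $g_{\theta_{i+1}}-g_{\theta_i}=\int_0^1\dot g_y\,dy$,
\begin{align*}
\E(g_{\theta_{i+1}}-g_{\theta_i})^2&=\int_0^1\E\dot g_y^2\,dy-\frac12\int_0^1\!\!\int_0^1\E(\dot g_y-\dot g_{y'})^2\,dy\,dy'\\
&=\frac{y_i^2}{s(\theta_i+v/2)^2}-\frac{b^2f(t_0)y_i^3}6+o(n^{-3/2}).
\end{align*}
The last step uses $\E(\dot g_y-\dot g_{y'})^2=b^2f(t_0)y_i^3|y-y'|+o(n^{-3/2})$. Hence $\Upsilon_i=n\Pn(g_{\theta_{i+1}}-g_{\theta_i})^2$ satisfies
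\[
\tfrac12(\E\Upsilon_i)^{1/2}=x-\frac{Kx^2}{6\sqrt n}+o(n^{-1/2}),\qquad \mathrm{Var}\,\Upsilon_i=O(n^{-1}).
\]

Let $\mathcal B(w,y)$ be the Bayes error for testing $N(0,1)$ against $N(\sqrt y,1)$ with prior weights $w$ and $1-w$. This function is bounded, symmetric about $w=1/2$, and smooth near $(1/2,4x^2)$. Also $\mathcal B(1/2,y)=\Phi(-\sqrt y/2)$. Conditioning on the covariates shows that the Bayes error for testing $\theta_i$ against $\theta_{i+1}$ is $\E\mathcal B(w,\Upsilon_i)$. By Taylor's formula and boundedness,
\[
\E\mathcal B(w,\Upsilon_i)\ge\Phi(-x)+\frac{Kx^2\varphi(x)}{6\sqrt n}-C(w-\tfrac12)^2+o(n^{-1/2}).
\]

Take weights $w_i\propto\{i(M-i)\}^2$, $0\le i\le M$, that sum to one. The largest probability of noncoverage among the $\theta_i$ is at least the weighted average of these probabilities. That average is at least
\begin{multline*}
\sum_{i<M}\big\{w_iP_{\theta_i}(\bar t>z_i)+w_{i+1}P_{\theta_{i+1}}(\bar t\le z_i)\big\}\\
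\ge2\Phi(-x)+\frac{Kx^2\varphi(x)}{3\sqrt n}-C\sum_{i<M}\frac{(w_i-w_{i+1})^2}{w_i+w_{i+1}}+o(n^{-1/2}).
\end{multline*}
The last sum is at most $2\sum_{i<M}(\sqrt{w_i}-\sqrt{w_{i+1}})^2=O(M^{-2})=o(n^{-1/2})$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Akahira, M., Takeuchi, K., 1981. \emph{Asymptotic Efficiency of Statistical Estimators}. Springer.

Bhattacharya, R.N., Ghosh, J.K., 1978. On the validity of the formal Edgeworth expansion. \emph{Ann. Statist.} 6, 434--451.

Bhattacharya, R.N., Rao, R.R., 1976. \emph{Normal Approximation and Asymptotic Expansions}. Wiley.

Chan, K.S., Tsay, R.S., 1998. Limiting properties of the least squares estimator of a continuous threshold autoregressive model. \emph{Biometrika} 85, 413--426.

Einmahl, U., Li, D., 2008. Characterization of LIL behavior in Banach space. \emph{Trans. Amer. Math. Soc.} 360, 6677--6693.

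Feder, P.I., 1975. On asymptotic distribution theory in segmented regression problems: identified case. \emph{Ann. Statist.} 3, 49--83.

Franguridi, G., Gafarov, B., W\"uthrich, K., 2020. Bias correction for quantile regression estimators. arXiv:2011.03073.

Groeneboom, P., 1985. Estimating a monotone density. In: \emph{Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer}, Vol.~II, 539--555.

Hahn, G., Banerjee, M., Sen, B., 2025. Parameter estimation and inference in a continuous piecewise linear regression model. arXiv:2503.06303.

Hansen, B.E., 2017. Regression kink with an unknown threshold. \emph{J. Bus. Econom. Statist.} 35, 228--240.

Hinkley, D.V., 1969. Inference about the intersection in two-phase regression. \emph{Biometrika} 56, 495--504.

Huber, P.J., 1968. Robust confidence limits. \emph{Z. Wahrsch. Verw. Gebiete} 10, 269--278.

Li, C., Wei, Y., Chappell, R., He, X., 2011. Bent line quantile regression with application to an allometric study of land mammals' speed and mass. \emph{Biometrics} 67, 242--249.

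Li, D., Wang, L., Zhao, W., 2022. Estimation and inference for multikink expectile regression with longitudinal data. \emph{Stat. Med.} 41.

Newey, W.K., Powell, J.L., 1987. Asymmetric least squares estimation and testing. \emph{Econometrica} 55, 819--847.

Portnoy, S., 2012. Nearly root-$n$ approximation for regression quantile processes. \emph{Ann. Statist.} 40, 1714--1736.

Shao, Q.-M., Zhang, Z.-S., 2022. Berry--Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. \emph{Bernoulli} 28. arXiv:2102.04923.

Stengle, G., Yukich, J.E., 1989. Some new Vapnik--Chervonenkis classes. \emph{Ann. Statist.} 17, 1441--1446.

van der Vaart, A.W., Wellner, J.A., 1996. \emph{Weak Convergence and Empirical Processes}. Springer.

Weiss, L., Wolfowitz, J., 1974. \emph{Maximum Probability Estimators and Related Topics}. Springer.

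Zhang, F., Li, Q., 2016. A continuous threshold expectile model. arXiv:1611.02609.

Zhong, W., Wan, C., Zhang, W., 2022. Estimation and inference for multi-kink quantile regression. \emph{J. Bus. Econom. Statist.} 40. arXiv:2006.07924.

\endgroup
\end{document}
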